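\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{model}{Problem Formulation}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Adj}{\operatorname{Adj}}
\newcommand{\add}{\mathrm{add}}

\title{Characteristic Gaps for Zero-Error External Codes\\ via Sumset Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

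\begin{document}
\maketitle

\begin{abstract}
We study how much the field characteristic can affect zero-error multiple unicast when the transfer matrix is a fixed $0/1$ matrix with at most $\Delta$ ones per column and the external codes are arbitrary.
We show that the largest factor by which a fixed finite set of characteristics, with product $Q$, can outperform all the others is $(1+o(1))\log_Q\Delta$.
For a cofinite set the largest factor is $\Delta^{1-o(1)}$, and no other set can outperform its complement.
Both growth rates are attained by networks with at most $\Delta$ users and a single coding node.
Their transfer matrices are totally unimodular, so no submatrix changes rank when the field changes.
\end{abstract}

\section{Introduction}

In a \textit{multiple unicast} network, several source-terminal pairs share the same intermediate nodes. Kschischang, Manganiello, Ravagnani, and Savary~\cite{KMRS} studied the case where these nodes perform fixed linear operations and the users design only their \textit{external codes}, which may be nonlinear and must be decodable with zero error. They proved an outer bound in terms of ranks of submatrices of the transfer matrix. They also found a $0/1$ transfer matrix that supports the rate $(1,1)$ in every odd characteristic, but no common rate above $2/3$ in characteristic two. This paper asks how far that factor of $3/2$ can be increased.

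Large gaps are known for \textit{linear} codes when the network code can be designed. Linear capacity depends on the characteristic~\cite{DFZ05}, and linear solvability can single out any finite or cofinite set of primes~\cite{DR17}. Two fields can differ by a factor $n^{1-\varepsilon}$ with $n$ users~\cite[Theorem~6]{SAD15}; see also~\cite{LS09,BKL11}. In that setting the gaps disappear once nonlinear codes are allowed, because the capacity does not depend on the alphabet~\cite{CDFZ06}. The capacity of a sum-network can depend on the characteristic~\cite{TR15}, but there the function that the terminals demand changes with the field.

When the network code is fixed, an easy way to create a gap is to let a minor of the transfer matrix vanish modulo a prime. The example of~\cite{KMRS} is subtler. Its matrix is \textit{totally unimodular} (all minors are $0$ or $\pm1$), so each submatrix has the same rank over all fields. We are not aware of a larger gap for such a matrix, or of earlier upper bounds on the gap in this model.

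We consider $0/1$ transfer matrices with at most $\Delta$ ones per column, and zero-error codes of any length. For a fixed, nonempty, proper set $P$ of primes, we ask by what factor all the characteristics in $P$ can outperform all those outside $P$. Our contributions are the following. (1)~If $P$ is finite with product $Q$, the largest factor is $(1+o(1))\log_Q\Delta$. This is our main result. (2)~If $P$ is cofinite, the largest factor is $\Delta^{1-o(1)}$, and in all remaining cases it is $1$. The lower bounds in (1) and (2) come from totally unimodular networks whose only coding node is an adder. (3)~On such networks with $n$ users, a fixed characteristic can outperform characteristic $\ell$ by a power of $n$ when $\ell\le n^{1-\varepsilon}$, but not when $\ell\ge n^{1-o(1)}$.

The main new tool is an outer bound for nonlinear codes that holds simultaneously in all characteristics outside $P$. It combines the inequalities of Pl\"unnecke and Shearer. Sumset inequalities were used for interference converses over the reals by Etkin and Ordentlich~\cite{EO09}. Our networks come from the known connection between interference and index coding~\cite{BBJK11,J14}, applied to the graphs of Frankl and Wilson~\cite{FW81}. The lower bound in (2) is a direct adaptation of the use of these graphs by Alon~\cite{A98} and by Lubetzky and Stav~\cite{LS09}.

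Section~\ref{s:model} describes the model and the networks we use. Section~\ref{s:regions} transfers codes from one characteristic to another, which limits the possible gaps. Section~\ref{s:outer} proves the outer bound, and Section~\ref{s:gaps} constructs the networks that attain the limits.

\section{Communication Model and Problem Formulation}\label{s:model}

The letters $p$ and $\ell$ always denote primes, and $[d]=\{1,\dots,d\}$. Matrices act on the right. Graphs are finite, simple, and undirected unless stated otherwise. We write $x\sim y$ for adjacency and $\Adj(G)$ for the adjacency matrix of $G$. For subsets $B,U$ of an abelian group, $B\pm U=\{b\pm u\mid b\in B,\,u\in U\}$, and $wB=B+\dots+B$ is the $w$-fold sumset. An empty sum of sets is $\{0\}$.

\begin{model}
A transfer matrix with entries in $\{0,1\}$ defines a channel over every finite field. We look for a matrix and a rate that is achievable in every characteristic of a prescribed set, and that must be divided by as large a factor as possible before it becomes achievable in any other characteristic.
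\end{model}

The next definition specializes the model of~\cite{KMRS} to $0/1$ matrices.

\begin{definition}
A \textbf{$0/1$ linear multiple unicast channel} (\textbf{LMUC}) is a tuple $\mL=(n,\pmb{s},\pmb{t},F)$, where $F=(F_{i,j})_{i,j\in[n]}$ is a block matrix with entries in $\{0,1\}$ and $F_{i,j}$ has size $s_i\times t_j$. Its \textbf{fan-in} is the largest number of ones in a column of $F$.

Let $A=\F_p^m$. An \textbf{$m$-code} over $\F_p$ is a product $C=C_1\times\dots\times C_n$ of nonempty sets $C_i\subseteq A^{s_i}$. Its \textbf{rate} is $(\log_{|A|}|C_i|)_{i\in[n]}$. When $c\in C$ is sent, terminal $T_i$ observes $\sum_j c_jF_{j,i}$. The code is \textbf{unambiguous} if, for every $i$, this observation determines $c_i$.

The \textbf{achievable rate region} $\mR^p(\mL)$ is the closure of the set of rates of unambiguous $m$-codes over $\F_p$, for $m\ge1$. The \textbf{sum capacity} $\sigma_p(\mL)$ is the maximum of $\sum_i\alpha_i$ over $\alpha\in\mR^p(\mL)$.
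\end{definition}

\begin{remark}\label{r:basic}
Using an unambiguous $m$-code and then an unambiguous $m'$-code gives an unambiguous $(m+m')$-code. Hence $\mR^p(\mL)$ is convex, and the rate of an $m$-code is also attained at every multiple of $m$. Any $C_i$ can be replaced by one of its elements, so convexity shows that $\alpha\in\mR^p(\mL)$ and $0\le\beta\le\alpha$ imply $\beta\in\mR^p(\mL)$. Finally, $F$ only uses addition, so an $m$-code over $\F_{p^e}$ is an $em$-code over $\F_p$. Thus $\mR^p(\mL)$ is the region of~\cite{KMRS} for every finite field of characteristic $p$.
\end{remark}

All our constructions have the following form.

\begin{definition}
Let $G$ be a graph. The \textbf{adder network} $\mL_G$ has a source $S_x$ and a terminal $T_x$ for each vertex $x$, and one intermediate node. This node receives one symbol from each source and sends the sum to every terminal. In addition, there is a direct edge from $S_y$ to $T_x$ whenever $x$ and $y$ are distinct and nonadjacent.
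\end{definition}

If $G$ has $n$ vertices, then up to the order of its rows and columns the transfer matrix of $\mL_G$ is the direct sum of the $n\times n$ all-ones matrix and an identity matrix. It is therefore totally unimodular, with fan-in $n$.

\begin{definition}
Let $P$ be a nonempty, proper subset of the primes. We say that $P$ \textbf{wins by the factor} $\lambda>0$ on $\mL$ if there is a rate $\alpha$ such that
\[
\alpha\in\mR^p(\mL)\ \text{ for all }p\in P,\qquad \alpha/\lambda\notin\mR^\ell(\mL)\ \text{ for all }\ell\notin P.
\]
The \textbf{characteristic gap} $\Gamma_P(\Delta)$ is the supremum of these factors over all LMUCs with fan-in at most $\Delta$. We write $\Gamma_P^{\add}(\Delta)$ for the supremum over adder networks with at most $\Delta$ users.
\end{definition}

On the network with one user, every $P$ wins by every $\lambda<1$. Thus $1\le\Gamma_P^{\add}(\Delta)\le\Gamma_P(\Delta)$.

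\begin{example}
In~\cite[Section~5]{KMRS} one has $\pmb{s}=\pmb{t}=(1,2)$ and
\[
F=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}.
\]
The rate $(1,1)$ is achievable in odd characteristic, while $2\alpha_1+\alpha_2\le2$ in characteristic two. So the odd primes win by every $\lambda<3/2$. The matrix is totally unimodular, since $\det F=-1$ and the $2\times2$ minors of a $0/1$ matrix lie in $\{0,\pm1\}$.
\end{example}

Codes for adder networks have an additive description.

\begin{lemma}\label{l:adder}
Let $A=\F_p^m$. There is an unambiguous $m$-code of rate $\alpha$ for $\mL_G$ if and only if there are sets $B_x\subseteq A$ with $|B_x|=|A|^{\alpha_x}$ and
\begin{equation}\label{e:sep}
(B_x-B_x)\cap\sum_{y\sim x}(B_y-B_y)=\{0\}\quad\text{for all vertices }x.
\end{equation}
\end{lemma}

\begin{proof}
Given an unambiguous code $C$, let $B_x$ be the set of symbols that $S_x$ sends to the adder. Suppose that $c,c'\in C$ differ only at $x$ and its neighbors and produce the same sum at the adder. Then $T_x$ makes the same observation, so $c_x=c'_x$. Letting $c$ and $c'$ differ only at $x$ gives $|B_x|=|C_x|$, and the general case gives~\eqref{e:sep}.

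Conversely, let $S_x$ send the same symbol $b_x\in B_x$ on all its edges. Subtracting the symbols on its direct edges from the sum, $T_x$ obtains $b_x+\sum_{y\sim x}b_y$. By~\eqref{e:sep}, this determines $b_x$.
\end{proof}

In particular, $\mL_G$ has the same rate regions as the channel with $s_i=t_i=1$ and transfer matrix $I+\Adj(G)$. Our lower bounds therefore hold for scalar $0/1$ channels as well. To achieve rates, we use the standard minrank construction; see~\cite{BBJK11,J14}.

\begin{lemma}\label{l:minrank}
Suppose that a matrix $W$ over $\F_p$, indexed by the vertices of $G$, has rank at most $D$, has nonzero diagonal entries, and satisfies $W_{y,x}=0$ whenever $y\sim x$. If $G'$ has an edge-preserving map to $G$, then $(1/D,\dots,1/D)\in\mR^p(\mL_{G'})$.
\end{lemma}

\begin{proof}
Pulling $W$ back along the map preserves its three properties, so we may assume $G'=G$. Write $W_{y,x}=v_y\cdot u_x$ with $v_y,u_x\in\F_p^D$, and let $B_x$ be the line spanned by $v_x$. Every element of $\sum_{y\sim x}B_y$ is orthogonal to $u_x$, and no nonzero element of $B_x$ is. Hence~\eqref{e:sep} holds with $m=D$.
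\end{proof}

\section{Achievable Rate Regions in Different Characteristics}\label{s:regions}

In this section we give two ways of obtaining codes in one characteristic from information about another. The first places integer digits in a large prime field so that no carries occur. Codes of this kind are common in interference alignment; see for example~\cite{EO09,S26}.

\begin{proposition}\label{p:lift}
Let $\mL$ have fan-in at most $\Delta\ge1$. Let $P$ be a nonempty finite set of primes with product $Q$, and let $b=\Delta(Q-1)+1$. If $\alpha\in\mR^p(\mL)$ for all $p\in P$, then for every prime $\ell\ge b$ we have
\[
\frac{\lfloor\log_b\ell\rfloor}{\log_Q\ell}\,\alpha\in\mR^\ell(\mL).
\]
\end{proposition}

\begin{proof}
For each $p\in P$, take an unambiguous code over $\F_p$ whose rate $\alpha^{(p)}$ is close to $\alpha$. By Remark~\ref{r:basic}, we may assume that these codes have the same length $m$. Let $e=\lfloor\log_b\ell\rfloor$.

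For each $j\in\{0,\dots,e-1\}$, source $S_i$ chooses one codeword in each characteristic $p\in P$. By the Chinese remainder theorem, there is an integer array $z_i^{(j)}$ with entries in $[0,Q-1]$ that reduces to each of these codewords. The source sends $\sum_jb^jz_i^{(j)}$ modulo $\ell$.

Put $z^{(j)}=(z^{(j)}_1,\dots,z^{(j)}_n)$. Over the integers, $z^{(j)}F$ has entries in $[0,b-1]$. Hence $\sum_jb^jz^{(j)}F$ has entries in $[0,b^e-1]\subseteq[0,\ell-1]$. Each terminal can therefore read its part of every $z^{(j)}F$ from base $b$ expansions. It reduces this part modulo each $p\in P$ and applies the original decoders. This gives an unambiguous $m$-code over $\F_\ell$ of rate $e\sum_{p\in P}\alpha^{(p)}\log_\ell p$. The result follows by letting each $\alpha^{(p)}$ tend to $\alpha$.
\end{proof}

The second method simply avoids interference, and it works for all primes.

\begin{proposition}\label{p:route}
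If $\mL$ has fan-in at most $\Delta\ge1$, then $\mR^p(\mL)\subseteq(2\Delta-1)\mR^\ell(\mL)$ for all $p$ and $\ell$.
\end{proposition}

\begin{proof}
In each block $F_{i,i}$, choose a largest set of ones lying in distinct rows and distinct columns. Call them \textit{links}, and let $\mu_i$ be their number. A nonzero minor has a nonzero term, so $\rank F_{i,i}\le\mu_i$ over every field. In an unambiguous code, multiplication by $F_{i,i}$ is injective on $C_i$. Thus every $\alpha\in\mR^p(\mL)$ satisfies $\alpha_i\le\mu_i$.

Draw an arc from one link to another if $F$ has a one in the row of the first and the column of the second. All indegrees are at most $\Delta-1$. Every nonempty subgraph of the underlying graph therefore has a vertex of degree at most $2\Delta-2$, and so the links can be properly colored with $2\Delta-1$ colors. Use the channel once per color, sending arbitrary symbols on the rows of the links of that color and zero elsewhere. Each symbol arrives in the column of its link without interference. Hence $(\mu_1,\dots,\mu_n)/(2\Delta-1)\in\mR^\ell(\mL)$, and we conclude by Remark~\ref{r:basic}.
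\end{proof}

\section{An Outer Bound for Adder Networks}\label{s:outer}

In this section we prove the bound that will show the logarithmic loss in Proposition~\ref{p:lift} to be unavoidable. The argument has two steps. First, when every user is replicated many times, an unambiguous code must largely withstand interference that is multiplied by large integers. Second, this allows us to superimpose many codewords of each user in a clique, scaled by $1,h,h^2,\dots$, and still tell them apart. The second step divides by $h$, and this is where the characteristic enters.

We need two classical results.

\begin{itemize}
\item \textit{Pl\"unnecke's inequality}~\cite{Pl70,Pe12}. If $U,B$ are nonempty finite subsets of an abelian group with $|U+B|\le\kappa|U|$, and $w\ge1$ is an integer, then some nonempty $U'\subseteq U$ satisfies $|U'+wB|\le\kappa^w|U'|$.
\item \textit{Shearer's inequality}~\cite{CGFS86}. Let $\Omega$ be a finite set of tuples indexed by a finite set $V$, and let $\Omega_Y$ denote its projection to the coordinates in $Y\subseteq V$. If every element of $V$ lies in exactly $\theta$ members of a family $\mY$ of subsets of $V$, then $|\Omega|^\theta\le\prod_{Y\in\mY}|\Omega_Y|$.
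\end{itemize}

\begin{lemma}\label{l:plun}
Let $U,B,\kappa,w$ be as in Pl\"unnecke's inequality. Let $\Omega$ be a nonempty finite set and let $f:\Omega\to wB$ be any map. There is a subset $\Omega'\subseteq\Omega$ with $|\Omega'|\ge\kappa^{-w}|\Omega|$ such that $f(X)-f(X')\in U-U$ for all $X,X'\in\Omega'$.
\end{lemma}

\begin{proof}
Take $U'$ from Pl\"unnecke's inequality. The map $\Omega\times U'\to U'+wB$ given by $(X,u)\mapsto f(X)+u$ has a fiber of size at least $\kappa^{-w}|\Omega|$. Within a fiber, $X$ determines $u$. Let $\Omega'$ be the set of first components of the elements of this fiber.
\end{proof}

\begin{notation}
For a graph $G$ with vertex set $V$ and an integer $K\ge1$, the \textbf{blow-up} $G[K]$ has vertex set $V\times[K]$, with $(x,a)\sim(y,a')$ exactly when $x\sim y$. A \textbf{form} is a linear form in the variables $z_0,\dots,z_{J-1}$ with nonnegative integer coefficients. Its \textbf{weight} is the sum of its coefficients.
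\end{notation}

The following lemma carries out the first step.

\begin{lemma}\label{l:absorb}
Let $G$ have vertex set $V$, with $|V|=k$. Let $A=\F_\ell^m$, and suppose that $\mL_{G[K]}$ has an unambiguous $m$-code over $\F_\ell$ whose rates sum to $\sigma$. Let $W$ be a $V\times V$ matrix over $\F_\ell$ of rank at most $r$. Let $\mF$ be a finite set of forms in $J\ge1$ variables whose weights sum to at most $\Lambda$. Then there is a nonempty set $\Omega\subseteq(A^J)^V$ with
\begin{equation}\label{e:omega}
\log_{|A|}|\Omega|\ge\frac{J\sigma-k\Lambda}{K}-rJ
\end{equation}
such that every $\delta=(\delta_x)_{x\in V}\in\Omega-\Omega$ has the following properties, for all $x\in V$ and $0\le j<J$:
\begin{enumerate}[label=(\Alph*)]
\item $\sum_{y\in V}W_{y,x}\,\delta_{y,j}=0$;
\item if $\delta_{x,j}=\sum_{y\sim x}\pm f_y(\delta_y)$ for some signs and some $f_y\in\mF\cup\{0\}$, then $\delta_{x,j}=0$.
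\end{enumerate}
\end{lemma}

\begin{proof}
All logarithms in this proof have base $|A|$. Let $B_{x,a}$ be the sets given by Lemma~\ref{l:adder}. Define
\[
U_{x,0}=\{0\},\qquad U_{x,a}=U_{x,a-1}+B_{x,a},\qquad \kappa_{x,a}=\frac{|U_{x,a}|}{|U_{x,a-1}|}\ge1.
\]
For each $x$ we have $\sum_{a\in[K]}\log\kappa_{x,a}=\log|U_{x,K}|\le1$. By averaging, we can choose $a(x)\in[K]$ so that $B_x=B_{x,a(x)}$ and $\kappa_x=\kappa_{x,a(x)}$ satisfy
\begin{equation}\label{e:avg}
J\log|B_x|-\Lambda\log\kappa_x\ge\frac1K\Big(J\sum_{a\in[K]}\log|B_{x,a}|-\Lambda\Big).
\end{equation}
Put $U_x=U_{x,a(x)-1}$, so that $|U_x+B_x|=\kappa_x|U_x|$. Since $U_y-U_y\subseteq\sum_{a\in[K]}(B_{y,a}-B_{y,a})$, condition~\eqref{e:sep} for the vertex $(x,a(x))$ gives
\begin{equation}\label{e:sep2}
(B_x-B_x)\cap\sum_{y\sim x}(U_y-U_y)=\{0\}.
\end{equation}

We start from the set $\prod_{x\in V}B_x^J$, where the exponent denotes a Cartesian power, and pass to subsets. The map $X\mapsto(\sum_yW_{y,x}X_{y,j})_{x,j}$ takes at most $|A|^{rJ}$ values. Restricting to a largest fiber ensures (A).

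Next, for $y\in V$ and a nonzero $f\in\mF$ of weight $w$, the map $X\mapsto f(X_y)$ takes values in $wB_y$. Apply Lemma~\ref{l:plun} once for each such pair $(y,f)$, each time to the current subset. Altogether this divides the size by at most $\prod_y\kappa_y^\Lambda$. Call the resulting set $\Omega$. Summing~\eqref{e:avg} over $x$ gives~\eqref{e:omega}.

For $\delta\in\Omega-\Omega$ we have $\delta_{x,j}\in B_x-B_x$, and $\pm f(\delta_y)\in U_y-U_y$ for all $y$ and all $f\in\mF\cup\{0\}$. Thus (B) follows from~\eqref{e:sep2}.
\end{proof}

We can now state the outer bound. Its right-hand side does not depend on $\ell$.

\begin{theorem}\label{t:outer}
Let $G$ be a vertex-transitive graph with $k$ vertices that contains a clique of size $\omega$. Let $h\ge2$ be an integer. Let $M$ be an integer matrix, indexed by the vertices and of rank $r$ over $\Q$, such that for all distinct $x,y$,
\[
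M_{x,x}=h,\qquad |M_{y,x}|\le h,\qquad M_{y,x}=0\ \text{ unless }y\sim x.
\]
Then for all integers $K,J\ge1$ and every prime $\ell$ that does not divide $h$,
\[
\frac{\sigma_\ell(\mL_{G[K]})}{kK}\le\frac1{\omega J}+\frac rk+\frac{7h^{J+1}}{K}.
\]
\end{theorem}

\begin{proof}
Fix an unambiguous $m$-code over $\F_\ell$ whose rates sum to $\sigma$, and let $A=\F_\ell^m$. Define forms by $E_J=0$ and $E_j=z_j+hE_{j+1}$ for $0\le j<J$. Thus $E_0=\sum_jh^jz_j$. Let $\mF$ consist of the forms
\[
z_j+cE_{j+1}\quad(0\le c\le2h),\qquad\qquad cE_{j+1}\quad(1\le c\le h),
\]
where $0\le j<J$ and $c$ is an integer. Each $E_{j+1}$ has weight at most $h^{J-1}-1$. So there are at most $(3h+1)J$ forms in $\mF$, each of weight at most $2h^J$, and we may take $\Lambda=7Jh^{J+1}$. Apply Lemma~\ref{l:absorb} with $W$ equal to $M$ modulo $\ell$, which has rank at most $r$. The resulting set $\Omega$ has the following property, whose proof we postpone.

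\begin{claim}\label{cl}
Every clique $Y$ of $G$ satisfies $|\Omega_Y|\le|A|$.
\end{claim}

Let $\mY$ be the family of all cliques of size $\omega$. By transitivity, each vertex lies in exactly $|\mY|\omega/k$ of them. Shearer's inequality and Claim~\ref{cl} give $|\Omega|\le|A|^{k/\omega}$. Comparing with~\eqref{e:omega}, we find
\[
\frac{J\sigma-7kJh^{J+1}}{K}-rJ\le\frac k\omega.
\]
Dividing by $kJ$ and taking the supremum over codes proves the theorem.

We now prove Claim~\ref{cl}. It suffices to show that the map $(X_y)_{y\in Y}\mapsto\sum_{y\in Y}E_0(X_y)\in A$ is injective on $\Omega_Y$. Let $\delta\in\Omega-\Omega$, and suppose that for some $0\le j<J$ we have
\begin{equation}\label{e:layer}
\sum_{y\in Y}E_j(\delta_y)=0.
\end{equation}
Fix $x\in Y$. Taking a linear combination of the equations in (A), we obtain
\[
hE_{j+1}(\delta_x)=-\sum_{y\sim x}M_{y,x}E_{j+1}(\delta_y).
\]
Expand~\eqref{e:layer} using $E_j=z_j+hE_{j+1}$, and substitute this identity in the term of $x$. All other vertices of $Y$ are adjacent to $x$, so
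\[
\delta_{x,j}=-\sum_{y\in Y\setminus\{x\}}\Big(\delta_{y,j}+(h-M_{y,x})E_{j+1}(\delta_y)\Big)
+\sum_{\substack{y\sim x\\ y\notin Y}}M_{y,x}E_{j+1}(\delta_y).
\]
Each neighbor $y$ of $x$ contributes exactly one term. Since $|M_{y,x}|\le h$, that term equals $\pm f_y(\delta_y)$ with $f_y\in\mF\cup\{0\}$. By (B), we get $\delta_{x,j}=0$.

This holds for every $x\in Y$, so~\eqref{e:layer} becomes $h\sum_{y\in Y}E_{j+1}(\delta_y)=0$. As $h$ is invertible in $\F_\ell$, equation~\eqref{e:layer} also holds with $j+1$ in place of $j$. By induction, if~\eqref{e:layer} holds for $j=0$, then $\delta_y=0$ for all $y\in Y$. This is the required injectivity.
\end{proof}

We illustrate Theorem~\ref{t:outer} with a graph from Ramsey theory, due to Nagy~\cite{N72}.

\begin{example}\label{ex:triples}
Let $d$ be a positive multiple of $4$. The vertices of $G$ are the $3$-subsets of $[d]$, and $x\sim y$ when $|x\cap y|$ is even. Lemma~\ref{l:minrank}, applied to the matrix $(|x\cap y|)$ over $\F_2$, shows that all users of $\mL_{G[K]}$ can have rate $1/d$ in characteristic two.

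Partition $[d]$ into sets of size $4$. The triples contained in one of the parts form a clique of size $d$. The matrix $M_{x,y}=|x\cap y|-1$ has rank at most $d+1$ and satisfies the assumptions of Theorem~\ref{t:outer} with $h=2$. In every odd characteristic, the average rate is therefore at most
\[
\frac1{dJ}+\frac{d+1}{\binom d3}+\frac{14\cdot2^J}{K}.
\]
For $d=100$, $J=20$, and $K=2^{40}$, this is less than $1/(8d)$. Hence $\{2\}$ wins by the factor $8$.
\end{example}

\section{The Size of the Characteristic Gap}\label{s:gaps}

We now compare the limits of Section~\ref{s:regions} with constructions. The main result of the paper is the first part of the following theorem.

\begin{theorem}\label{t:main}
Fix a nonempty, proper subset $P$ of the primes, and let $\Delta\to\infty$.
\begin{enumerate}[label=(\arabic*)]
\item If $P$ is finite with product $Q$, then
\[
(1-o(1))\log_Q\Delta\le\Gamma_P^{\add}(\Delta)\le\Gamma_P(\Delta)\le1+\log_Q\Delta.
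\]
\item If $P$ is cofinite, then $\Delta^{1-o(1)}\le\Gamma_P^{\add}(\Delta)\le\Gamma_P(\Delta)\le2\Delta-1$.
\item Otherwise, $\Gamma_P^{\add}(\Delta)=\Gamma_P(\Delta)=1$ for every $\Delta\ge1$.
\end{enumerate}
The lower bounds in (1) and (2) also hold for the ratio $\inf_{p\in P}\sigma_p/\sup_{\ell\notin P}\sigma_\ell$ of the sum capacities of a suitable adder network with at most $\Delta$ users.
\end{theorem}

The proof uses two families of graphs from~\cite{FW81}. The first extends Example~\ref{ex:triples} to every prime. Its cliques come from the usual packing construction for families with one forbidden intersection size; see~\cite{FF85}.

\begin{lemma}\label{l:fw1}
Let $d\ge2p-1$. Let $G_{p,d}$ be the graph on the $(2p-1)$-subsets of $[d]$ in which distinct $x,y$ are adjacent when $|x\cap y|\ne p-1$. It is vertex-transitive, and the following hold.
\begin{enumerate}[label=(\roman*)]
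\item It satisfies the assumption of Lemma~\ref{l:minrank} over $\F_p$ with $D=\binom d{p-1}$.
\item The integer matrix $M_p=(|x\cap y|-p+1)_{x,y}$ has rank at most $d+1$ and diagonal entries $p$. Its other entries have absolute value less than $p$ and vanish on nonadjacent pairs.
\item For fixed $p$ and $d\to\infty$, it has a clique of size $(1-o(1))\binom d{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric group of $[d]$ acts transitively on the vertices. The matrix with entries $\binom{|x\cap y|}{i}$ counts common $i$-subsets, so it has rank at most $\binom di$ over every field. The cases $i=0,1$ give the rank bound in (ii), and the other assertions there are immediate. For (i), take $i=p-1$. By Lucas' theorem, for $0\le z\le2p-1$ the number $\binom z{p-1}$ is nonzero modulo $p$ exactly when $z\in\{p-1,2p-1\}$.

For (iii) we use R\"odl's theorem~\cite{R85}: for fixed $u>v\ge1$, there are $(1-o(1))\binom dv/\binom uv$ subsets of $[d]$ of size $u$, called blocks, any two of which share fewer than $v$ points. Take $u=3p-2$ and $v=p-1$, and consider all $(2p-1)$-subsets of the blocks. Two subsets of the same block share at least $p$ points. Two subsets of different blocks share at most $p-2$ points. These subsets therefore form a clique. It has the stated size because $\binom{3p-2}{2p-1}=\binom{3p-2}{p-1}$.
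\end{proof}

The second family gives a version of the two-field rank estimates of~\cite{A98,LS09}. We include a proof, since we need all primes $\ell\ne p$ at once.

\begin{lemma}\label{l:fw2}
Fix $p$. For every $n$ there are a graph $H_{p,n}$ on $[n]$ and an integer $\rho=\rho_p(n)$, with $\rho_p(n)=n^{o(1)}$ as $n\to\infty$, such that:
\begin{enumerate}[label=(\roman*)]
\item $I+\Adj(H_{p,n})$ has rank at most $\rho$ over $\F_p$;
\item for every $\ell\ne p$, there is a matrix over $\F_\ell$ of rank at most $\rho$, with at most $\rho$ distinct entries, that equals one on the diagonal and zero on the edges of $H_{p,n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau\ge p$ be the least power of $p$ with $2^{\tau^2-1}\ge n$, and put $w=\tau^2-1$ and $\rho=(2\tau^2)^\tau$. Then $\tau=O(\sqrt{\log n})$, so $\rho=n^{o(1)}$. Also $\sum_{i<\tau}\binom{2w}i\le\rho$. Since $\binom{2w}w\ge2^w\ge n$, we can identify the vertices with $n$ distinct $w$-subsets of $[2w]$. Join distinct $x,y$ when $|x\cap y|\equiv-1\pmod\tau$.

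By Lucas' theorem, $\binom z{\tau-1}$ is $1$ modulo $p$ if $z\equiv-1\pmod\tau$, and $0$ otherwise. Thus $I+\Adj(H_{p,n})$ has entries $\binom{|x\cap y|}{\tau-1}$ over $\F_p$, which gives (i).

For (ii), consider the rational polynomial
\[
g(z)=\binom{(z+1)/\tau-1}{\tau-1}.
\]
It has degree $\tau-1$, and it satisfies $g(w)=1$ and $g(j\tau-1)=0$ for $1\le j<\tau$. Binomial coefficient polynomials preserve the $\ell$-adic integers, and $\tau$ is an $\ell$-adic unit. So the values of $g$ at integers have denominators prime to $\ell$. By Newton's interpolation formula, $g(z)=\sum_{i<\tau}\gamma_i\binom zi$, where each $\gamma_i$ is an integer combination of such values. Hence the matrix $(g(|x\cap y|))_{x,y}$ can be reduced modulo $\ell$, and its reduction has rank at most $\sum_{i<\tau}\binom{2w}i\le\rho$. It has at most $w+1\le\rho$ distinct entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
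We begin with the upper bounds. As $\ell\to\infty$, the factor in Proposition~\ref{p:lift} tends to $1/\log_Qb$, and $\log_Qb\le1+\log_Q\Delta$. Together with Remark~\ref{r:basic}, this gives the upper bound in (1). In case (3), apply the same proposition to a single $p\in P$, and let $\ell\to\infty$ outside $P$. This gives $\Gamma_P(\Delta)\le1+\log_p\Delta$, and letting $p\to\infty$ in $P$ proves (3). The upper bound in (2) is Proposition~\ref{p:route}.

We turn to the lower bound in (1). All implicit constants depend only on $P$. Put $D=\lceil(\log\Delta)^2\rceil$. For $p\in P$, let $d_p$ be the largest integer with $\binom{d_p}{p-1}\le D$, and let $k_p$ be the number of vertices of $G_{p,d_p}$. Then
\[
d_p=\Theta\big(D^{1/(p-1)}\big),\qquad\binom{d_p}{p-1}=(1-o(1))D,\qquad k_p=\Theta(d_pD^2).
\]
Let $G$ be the graph whose vertices are the tuples $(x_p)_{p\in P}$, with $x_p$ a vertex of $G_{p,d_p}$, and in which two tuples are adjacent when they are adjacent in every coordinate. It is vertex-transitive and has $k=\prod_pk_p=(\log\Delta)^{O(1)}$ vertices. Choose cliques of a common size $\omega=(1-o(1))D$ in the factors, by Lemma~\ref{l:fw1}(iii). Matching their elements gives a clique of size $\omega$ in $G$.

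With $M_p$ as in Lemma~\ref{l:fw1}(ii), define
\[
M=QI-\bigotimes_{p\in P}(pI-M_p).
\]
Each factor $pI-M_p$ is supported on the edges of $G_{p,d_p}$ and has entries of absolute value less than $p$. So $M$ satisfies the assumptions of Theorem~\ref{t:outer} with $h=Q$. If $v_pM_p=0$ for every $p$, then $(\bigotimes_pv_p)M=0$. The kernel of $M$ thus contains the tensor product of the kernels of the $M_p$, and the rank $r$ of $M$ satisfies
\[
\frac rk\le1-\prod_{p\in P}\Big(1-\frac{\rank M_p}{k_p}\Big)\le\sum_{p\in P}\frac{d_p+1}{k_p}=O(D^{-2}).
\]

Let $K=\lfloor\Delta/k\rfloor$ and $\mL=\mL_{G[K]}$. This network has $kK\le\Delta$ users. For each $p\in P$, the projection from $G[K]$ to $G_{p,d_p}$ preserves edges. By Lemmas~\ref{l:minrank} and~\ref{l:fw1}(i),
\begin{equation}\label{e:good}
(1/D,\dots,1/D)\in\mR^p(\mL)\quad\text{for all }p\in P.
\end{equation}
Now take $J=\lfloor\log_Q(K/D^2)\rfloor=(1-o(1))\log_Q\Delta$. For every $\ell\notin P$, Theorem~\ref{t:outer} gives
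\begin{equation}\label{e:bad}
\frac{\sigma_\ell(\mL)}{kK}\le\frac1{\omega J}+O(D^{-2})+\frac{7Q}{D^2}=\frac{1+o(1)}{D\log_Q\Delta},
\end{equation}
where the error term does not depend on $\ell$. Comparing~\eqref{e:good} and~\eqref{e:bad} proves the lower bound in (1), both for the gap and for the sum capacities.

Finally, let $P$ be cofinite. Let $H$ be the graph on $[\Delta]$ whose edge set is the union of the edge sets of the graphs $H_{\ell,\Delta}$, for $\ell\notin P$. Put $\rho=\prod_{\ell\notin P}\rho_\ell(\Delta)=\Delta^{o(1)}$. For $p\in P$, take the entrywise product of the matrices over $\F_p$ that Lemma~\ref{l:fw2}(ii) provides for these graphs. It has rank at most $\rho$, equals one on the diagonal, and vanishes on the edges of $H$. Hence $(1/\rho,\dots,1/\rho)\in\mR^p(\mL_H)$.

Let $\ell\notin P$, and let sets $B_x\subseteq A=\F_\ell^m$ satisfy~\eqref{e:sep} for $H$. They also satisfy it for the subgraph $H_{\ell,\Delta}$, so multiplication by $I+\Adj(H_{\ell,\Delta})$ is injective on $\prod_xB_x$. Its image has at most $|A|^\rho$ elements by Lemma~\ref{l:fw2}(i). Thus $\sigma_\ell(\mL_H)\le\rho$, and both the gap and the ratio of sum capacities are at least $\Delta/\rho^2=\Delta^{1-o(1)}$.
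\end{proof}

\begin{remark}
The outer bound of~\cite[Section~4]{KMRS} depends on the field only through ranks of submatrices of $F$. On an adder network, any bound of this type has the same value in all characteristics. By Theorem~\ref{t:main}(2), if such a bound is valid over all finite fields, then in each fixed characteristic it overestimates the sum capacity of some $n$-user network by a factor $n^{1-o(1)}$.
\end{remark}

\begin{remark}
The logarithmic upper bound in Theorem~\ref{t:main}(1) requires nonlinear codes. Let $G$ be the complement of $H_{p,n}$. By Lemmas~\ref{l:minrank} and~\ref{l:fw2}(i), linear codes achieve sum rate $n/\rho_p(n)$ on $\mL_G$ in characteristic $p$. If $\ell\ne p$ and the sets in~\eqref{e:sep} are $\F_\ell$-subspaces, then multiplication by the matrix of Lemma~\ref{l:fw2}(ii) is injective on their product. Their sum rate is then at most $\rho_p(n)$. So for linear codes a single prime beats all the others by $n^{1-o(1)}$, in line with~\cite{LS09,SAD15}.
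\end{remark}

Theorem~\ref{t:main}(2) also shows that a prime $p$ can beat any \textit{fixed} prime $\ell$ by $n^{1-o(1)}$. The logarithmic limit is therefore enforced by primes that grow with the network. The next result shows that, for adder networks, the relevant size is the number of users.

\begin{proposition}\label{p:threshold}
Fix a prime $p$ and a real number $0<\beta<1$.
\begin{enumerate}[label=(\arabic*)]
\item As $n\to\infty$, there are adder networks $\mL$ with at most $n$ users such that $\sigma_p(\mL)\ge n^{(1-\beta)/2-o(1)}\sigma_\ell(\mL)$ simultaneously for all primes $\ell\ne p$ with $\ell\le n^\beta$.
\item Let $\ell>p$ and $u=\lfloor(\ell-1)/(p-1)\rfloor$. Every adder network $\mL$ with at most $n$ users satisfies $\sigma_p(\mL)\le2\lceil n/u\rceil\log_p(np)\,\sigma_\ell(\mL)$. The factor is $n^{o(1)}$ when $\ell\ge n^{1-o(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
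For (1), put $k=\lfloor n^{(1-\beta)/2}\rfloor$, $K=k\lfloor n^\beta\rfloor$, and $\rho=\rho_p(k)$. Let $G$ be the complement of $H_{p,k}$, and let $\mL=\mL_{G[K]}$. It has $kK\le n$ users, and $\sigma_p(\mL)\ge kK/\rho$ by Lemmas~\ref{l:minrank} and~\ref{l:fw2}(i).

Given an unambiguous code over $\F_\ell$ with sum rate $\sigma$, apply Lemma~\ref{l:absorb} with $J=1$ and the matrix $W$ of Lemma~\ref{l:fw2}(ii). Let $\mF$ consist of the forms $cz_0$, where $c\in[\ell-1]$ represents a nonzero entry of $W$, and take $\Lambda=\rho\ell$. Property (A) reads $\delta_x=-\sum_{y\sim x}W_{y,x}\delta_y$, so $\delta=0$ by (B). Hence $|\Omega|=1$, and~\eqref{e:omega} gives $\sigma\le\rho(K+k\ell)\le2\rho K$. The ratio of the sum capacities is at least $k/(2\rho^2)$.

For (2), split the users into at most $\lceil n/u\rceil$ groups of size at most $\Delta=\min\{u,n\}$. By Lemma~\ref{l:adder}, codes restrict to induced subgraphs, and codes for an induced subgraph extend by setting $B_y=\{0\}$ elsewhere. Some group therefore induces an adder network with sum capacity at least $\sigma_p(\mL)/\lceil n/u\rceil$ in characteristic $p$. Apply Proposition~\ref{p:lift} to it with $P=\{p\}$. We have $b\le\min\{\ell,np\}$ and $\lfloor\log_b\ell\rfloor\ge\frac12\log_b\ell$, so the loss is a factor of at most $2\log_p(np)$.
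\end{proof}

\section{Conclusions}

For zero-error external codes and $0/1$ transfer matrices, we determined the largest advantage of a set of characteristics over its complement as a function of the fan-in. For finite sets the answer is logarithmic and we found the leading constant. For cofinite sets it is linear up to a subpolynomial factor. A single adder suffices in both cases, although no rank of a submatrix then depends on the field. We do not know the correct exponent in Proposition~\ref{p:threshold} for $\ell$ of order $n^\beta$, which lies between $(1-\beta)/2$ and $1-\beta$. Our outer bound also relies on zero-error decoding, and we leave open the gap for finite sets under vanishing error probability.

\end{document}
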